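# Smooth Drift Is Cheap for Every Kernel: Adapting to the Unknown Regularity of Change in Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward function can be intricate even when its changes are spatially smooth. Existing algorithms for nonstationary kernelized bandits treat each change as if it were as complex as the function itself. They pay $\gamma_T^{1/3}\Delta^{1/3}T^{2/3}$ for total drift $\Delta$, where $\gamma_T$ is the information gain of the reward kernel. For **every** reward kernel on a finite subset of $[0,1]^d$, and drift measured in the Matérn norm of any smoothness $\mu>0$, we obtain expected dynamic regret
$$\widetilde O\Big(\sqrt{\gamma_TT}+\gamma_T^{(1-\mu/d)_+/3}\Delta^{1/3}T^{2/3}\Big).$$
Once $\mu\ge d$, the reward kernel disappears from the cost of drift. One polynomial-time algorithm achieves this without knowing $\mu$ or $\Delta$. It also handles sums of drifts of different smoothness, together with arbitrary switches. Lower bounds show that the exponent of $\gamma_T$ cannot be improved in general. For Matérn rewards, they show that the algorithm is minimax optimal up to logarithms for every pair of reward and drift smoothness.

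## 1 Introduction

Kernelized bandits model the sequential optimization of an unknown function from noisy evaluations, as in pricing, recommendation and controller tuning. In these applications the function moves over the horizon $T$, and the standard model bounds its total variation by a budget $\Delta$. For a general kernel, the best published dynamic regret is $\widetilde O(\sqrt{\gamma_TT}+\gamma_T^{1/3}\Delta^{1/3}T^{2/3})$ (Hong et al., 2023). The information gain $\gamma_T$ can grow polynomially with $T$.

The factor $\gamma_T^{1/3}$ is the cost of relearning the whole function after each noticeable change. Yet a demand surface may have many sharp features while the season merely tilts it. The supremum norm cannot express this simplicity. Stronger norms can, but we know of no published algorithm that gains from them. Even for the reward kernel's own norm, Cai and Scarlett (2025) left open whether any gain is possible.

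The obstacle is that a tilt changes which points are worth playing. Fine features must then be remembered from samples taken under other tilts, and the resulting biases can accumulate. We therefore ask: *can the price of drift be governed by the regularity of the drift instead of that of the rewards, even when this regularity is unknown?*

We answer with *Multiresolution Elimination with Audits* (MEA). It expresses function values through local contrasts at each spatial resolution. Fine contrasts are numerous but barely affected by smooth drift, while coarse contrasts are volatile but few. Each resolution has its own predictor, which is audited at random. A failed audit lowers the predictor's trust in the past time steps on which the failed prediction relied.

**Summary of contributions.** We prove the bound in the abstract for arbitrary reward kernels, with no knowledge of the drift (Theorem 3.2). For $K$ arms with arbitrary means and $\mu\ge d$, it replaces $(K\Delta)^{1/3}T^{2/3}$ by $\Delta^{1/3}T^{2/3}$. For Matérn-$\nu$ rewards, we show that the minimax cost of drift is $\widetilde\Theta(\Delta^{1/p}T^{1-1/p})$ with $p=3+(d-\mu)_+/\nu$ (Corollary 3.3 and Theorem 5.1). The question of Cai and Scarlett is the diagonal $\mu=\nu$ of this family.

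### 1.1 Related Work

**Nonstationary kernelized bandits.** Zhou and Shroff (2021) and Deng et al. (2022) measure drift in the reward kernel's norm and obtain rates of type $T^{3/4}$. Hong et al. (2023) need only a supremum-norm budget, which may be unknown. For Matérn rewards and a known supremum-norm budget, Iwazaki and Takeno (2024) prove the tight rate with $p=3+d/\nu$, the limit of ours as $\mu\to0$. Cai and Scarlett (2025) prove the lower bounds for $\mu=\nu$ and for switches. Chen et al. (2019) study $L_p$ drift for convex losses.

**Adaptation and localized change.** Randomly launched tests at many time scales are due to Auer et al. (2019) and Wei and Luo (2021). Zhang (2026) retunes a main learner once subroutines have outperformed it by enough. Levy et al. (2026) pair the size of each class of arms with its own change budget. We use their devices of keeping monitoring samples out of the estimation history and of analyzing trajectories that do not depend on the launch coins. In contrast to our result, adaptation to the smoothness of the *rewards* is impossible in general (Liu and Singh, 2023).

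**Prediction with abstention.** Our predictors know when to query (Li et al., 2008) and trade queries against mistakes (Sayedi et al., 2010). We also use independent accuracy layers (Auer, 2002; Valko et al., 2013), barycentric spanners (Awerbuch and Kleinberg, 2004), multiplicative updates (Littlestone, 1988), and a Hilbert-space potential in the style of Pinelis (1994) and McMahan and Orabona (2014).

## 2 Preliminaries

**Interaction protocol.** The learner knows $T$, a finite set $X\subset[0,1]^d$, and a positive semidefinite kernel $k$ on $X$. Functions $f_1,\dots,f_T$ are fixed in advance, with $\|f_t\|_\infty\le1$ and reproducing kernel Hilbert space (RKHS) norm $\|f_t\|_k\le1$. At round $t$ the learner plays $x_t$ and observes $f_t(x_t)+z_t$. The $z_t$ are independent, centered and 1-sub-Gaussian.

**Dynamic regret.** With $f_t^*=\max_xf_t(x)$, let $\mathrm{Regret}_T=\sum_t(f_t^*-f_t(x_t))$.

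**Drift.** Let $\|\cdot\|_\mu$ be the RKHS norm of a Matérn-$\mu$ kernel on $X$. Its spectral density is of order $(1+|\omega|)^{-2\mu-d}$. At most $L$ transitions $t\to t+1$ are *switches* and are unrestricted. At all other transitions,
$$f_{t+1}-f_t=\sum_mu_{m,t},\qquad\text{where}\quad\sum_t\|u_{m,t}\|_{\mu_m}\le\Delta_m$$
for finitely many components $m$. The learner knows nothing about $L$ or the components.

**Information gain.** Let $\phi$ be the feature map of $k$. As in Hong et al. (2023), we allow fractional designs:
$$\gamma_n=\max_\pi\log\det\Big(\mathrm{Id}+n\sum_x\pi(x)\,\phi(x)\otimes\phi(x)\Big),$$
where $\pi$ ranges over distributions on $X$. Then $\gamma_{\lambda n}\le\lambda\gamma_n$ for $\lambda\ge1$. The algorithm uses any bounds $\Gamma_n\ge\max\{1,\gamma_n\}$ such that $\Gamma_n$ is nondecreasing and $\Gamma_n/n$ is nonincreasing, for example $\Gamma_n=1+\gamma_n$.

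**Additional notation.** Put $\Lambda=\lceil\log_2(4T|X|)\rceil$ and $r=\binom{2d}{d}$. The symbol $\lesssim$ hides constants depending on $d$ and on the Matérn kernels appearing in the statement. The symbol $\widetilde O$ also hides powers of $\Lambda$. Euclidean norms are written $|\cdot|$.

## 3 The MEA Algorithm and Main Results

MEA runs for a given number $n\le T$ of rounds. Write $\Gamma=\Gamma_n$. Let $I$ be the largest integer with $4^{-I}\ge100(r+1)^2\Gamma/n$. If $I<0$, then $n\lesssim\Gamma$ and MEA plays arbitrarily. Otherwise put
$$\varepsilon=2^{-I},\qquad g_i=2^{-i},\qquad J=\lceil(\log_2\Gamma)/d\rceil.$$

**The drift kernel.** One kernel serves all values of $\mu$. Let $\kappa$ be the stationary kernel with spectral density
$$(1+|\omega|)^{-3d}+4^{-Jd}\,(1+|\omega|)^{-d}\log^{-2}(e+|\omega|).$$
Unsubscripted norms $\|\cdot\|$ and inner products refer to $\kappa$. A *contrast* is a vector $v\in\mathbb R^X$, acting by $v(f)=\sum_xv_xf(x)$. We identify it with $\sum_xv_x\kappa(x,\cdot)$, so that $v(f)=\langle v,f\rangle$. We also write $\|v\|_k^2=\sum_{x,y}v_xv_yk(x,y)$.

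**Mechanism 1: multiresolution contrasts.** Fix a nonempty $A\subseteq X$, and partition the cube into nested dyadic cells of side $2^{-j}$. Map each point to its $r$ monomials of degree at most $d$. In each cell $c$, choose $Z_c\subseteq A\cap c$ whose monomial vectors form a maximum-volume basis for the span of those of $A\cap c$.

For $x\in A\cap c$, let $P_j\delta_x$ be the unique combination of $\{\delta_z:z\in Z_c\}$ that agrees with $\delta_x$ on these monomials. With $P_{-1}=0$, define the lists
$$\mathcal V_j(A)=\{\delta_z-P_{j-1}\delta_z:\ z\in Z_c,\ c\text{ of side }2^{-j}\}\quad(0\le j\le J),$$
$$\mathcal V_{J+1}(A)=\{\delta_x-P_J\delta_x:\ x\in A\}.$$
Put $\rho_j=C_\rho2^{-jd}$ for $j\le J$ and $\rho_{J+1}=\rho_J$, with $C_\rho\ge7$ from Lemma 4.1.

**Mechanism 2: certified predictions.** There is one predictor for each *layer* $i\in\{0,\dots,I\}$ and *level* $j\in\{0,\dots,J+1\}$. Fix one, and write $g=g_i$, $\rho=\rho_j$ and $R=7\rho\sqrt\Lambda$. It owns a fixed sequence of disjoint *blocks* of $32(r+1)^2\Lambda/g^2$ consecutive rounds, numbered $1,2,\dots$.

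To *measure* $v$ in a block, it plays $x$ with probability $|v_x|/\|v\|_1$ in each round, multiplies the observation by $\|v\|_1\operatorname{sign}(v_x)$, and averages. The zero contrast is measured as zero.

The predictor stores its *queries* $(b_\ell,v_\ell,Y_\ell)_{\ell\le q}$, each consisting of a block, a contrast and its measurement. For $2\le\tau\le n$ it keeps a weight $s_\tau$, which expresses distrust of the transition into block $\tau$. Initially
$$s_\tau=s_0:=\frac{c_0}{n\rho_0^2},\qquad c_0=\frac1{20(r+1)^2}.$$
For a contrast $v$ and $w\in\mathbb R^q$, put $a_\tau=v-\sum_{\ell:\,b_\ell\ge\tau}w_\ell v_\ell$ and
$$\mathrm{cost}(v,w)=|w|^2+\frac{\|a_1\|_k^2}{g^2}+\sum_{\tau=2}^ns_\tau\|a_\tau\|^2+\sum_{\ell=1}^q\frac{\langle a_{b_\ell+1},v_\ell\rangle^2}{(10\Lambda\rho^2)^2}.\tag{1}$$
Call $v$ *certified* if the minimizing $w$ has cost at most 1. Using this $w$, the prediction is
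$$\hat v=\sum_\ell w_\ell Y_\ell+\sum_{\tau\ge2}\langle a_\tau,\hat u_\tau\rangle+g\,w\cdot W.\tag{2}$$
The last two terms are corrections for drift and for noise, defined next.

**Mechanism 3: audits.** The predictor keeps vectors $G_\tau$ in the RKHS of $\kappa$, and a vector $W\in\mathbb R^q$ that is padded with zeros as $q$ grows. All start at zero. With $\psi(G)=\cosh\|G\|$ and $\zeta=gs_0/n$, set
$$\hat u_\tau=\frac{\zeta}{Rs_\tau}\nabla\psi(G_\tau).$$
An *audit* in block $b$ measures a certified $v$ and obtains $Y$. If $|Y-\hat v|>6g$, it raises an *alarm*. With $\sigma=\operatorname{sign}(Y-\hat v)$, an alarm updates
$$W\leftarrow W+\sigma w,\qquad G_\tau\leftarrow G_\tau+\frac{\sigma a_\tau}R,\qquad s_\tau\leftarrow s_\tau\Big(1+\frac{2\|a_\tau\|^2}{R^2}\Big)\qquad(2\le\tau\le b).\tag{3}$$
The audit value $Y$ is never stored.

**Action selection policy.** Time is divided into identical *cycles*, each consisting of stages $0,\dots,I$. Stage $i$ gives each predictor of layer $i$, in turn, $2^{I-i}$ query blocks followed by one audit block. Predictors keep their state across cycles. Each cycle starts from $A_0=X$, and stage $i$ proceeds as follows.

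1. In each query block, predictor $(i,j)$ queries the first uncertified member of $\mathcal V_j(A_i)$, if there is one.
2. At its audit block, the predictor is *ready* if its whole list is certified. In that case it publishes the predictions (2). If also $j\le J$, it then audits a uniformly random member of the list.
3. If all predictors of the layer are ready, substitute their predictions into Lemma 4.1(a) to obtain $\hat f_i$ on $A_i$. With $\beta=r(J+2)C_\rho$, set
$$A_{i+1}=\{x\in A_i:\hat f_i(x)\ge\max\hat f_i-4\beta g_i\}.$$
Otherwise the cycle *stalls at layer $i$*, and deeper layers skip this cycle.

An unused round plays any point of the last set $A_i$ defined in the cycle and discards the observation. For fixed $d$, all steps take time polynomial in $n$ and $|X|$.

**Theorem 3.1 (Regret of MEA).** *If $V=\sum_{t<n}\|f_{t+1}-f_t\|$, then*
$$\mathbb E[\mathrm{Regret}_n]\lesssim\Lambda^7\Big(\sqrt{n\Gamma_n}+\frac{nV}{\Gamma_n}\Big).$$

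Usual restart arguments charge $n$ per unit of variation. Here the charge is $n/\Gamma_n$.

**Extension to unknown drift.** Appendix C defines *Adaptive MEA* (AMEA), which chooses when to restart MEA by comparing it with shorter, randomly launched copies. Its inputs are $T$, $X$, $k$ and $(\Gamma_n)$.

**Theorem 3.2 (Regret of AMEA).** *In every environment of Section 2,*
$$\mathbb E[\mathrm{Regret}_T]\lesssim\Lambda^{13}\min_{1\le n\le T}\Big\{\Big(\frac Tn+L\Big)\sqrt{n\Gamma_n}+n\sum_m\Delta_m\,\Gamma_n^{-\min\{1,\mu_m/d\}}\Big\}.$$

**Corollary 3.3.** *(a) For every kernel, with $\Gamma=1+\gamma_T$, AMEA has expected regret*
$$\widetilde O\Big(\sqrt{(L+1)\Gamma T}+\sum_m\Gamma^{(1-\mu_m/d)_+/3}\Delta_m^{1/3}T^{2/3}\Big).$$
*(b) For Matérn-$\nu$ rewards on $[0,1]^d$, with $p_m=3+(d-\mu_m)_+/\nu$, it has expected regret*
$$\widetilde O\Big((L+1)^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+\sum_m\Delta_m^{1/p_m}T^{1-1/p_m}\Big).$$

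## 4 Dynamic Regret Analysis

This section states the lemmas behind Theorem 3.1. Full proofs are in Appendix A.

### 4.1 Foundations: Contrasts and Norms

**Lemma 4.1 (Geometry).** *There is a constant $C_\rho$, depending only on $d$, such that the following hold.*

*(a) For $x\in A$, $\delta_x$ is a linear combination of at most $r$ members of each list $\mathcal V_j(A)$, with coefficients in $[-1,1]$.*

*(b) Each $v\in\mathcal V_j(A)$ is supported on $A$, with $\|v\|_1\le r+1$ and $\|v\|\le\rho_j$. For $j\le J$, $|\mathcal V_j(A)|\le r2^{jd}$.*

*(c) There are subspaces $F_0\subseteq\dots\subseteq F_J$, independent of $A$, with $\dim F_j\lesssim2^{jd}$, such that every member of every list is within $(r+1)\rho_j$ of $F_j$.*

*(d) For every $\mu>0$ and every function $u$, $\|u\|\lesssim\Lambda\,\Gamma^{(1-\mu/d)_+}\|u\|_\mu$.*

By (b), at each audited level the size of the list times its sensitivity to drift is $O(1)$.

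### 4.2 Controlling Alarms and Queries

Call layer $i$ *reliable* if $g_i\ge C_1\Lambda^{3/2}\rho_JV$, where $C_1\ge1$ is a sufficiently large constant. Let $\theta_b$ be the average of $f_t$ over a predictor's block $b$. The predictor is *wrong* in a cycle if it publishes a prediction with $|\hat v-v(\theta_b)|>7g$, where $b$ is its audit block.

**Lemma 4.2 (Alarms are paid for by drift).** *For a predictor in a reliable layer, the following holds with probability at least $1-T^{-4}$. If $j\le J$, its number of alarms satisfies $M\lesssim\Lambda^{3/2}\rho_jV/g_i$, and hence $M\le c_0\rho_j/\rho_J$. If $j=J+1$, it is never wrong.*

**Proof intuition.** Each alarm correlates the $G_\tau$ with the true increments, and the corrections stop the same error from being exploited repeatedly. Noise influences the queries only through the alarms, so a union bound over alarm sequences suffices.

**Lemma 4.3 (Few queries).** *On the event of Lemma 4.2, the predictor makes $O(\Lambda^2\Gamma)$ queries.*

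**Proof intuition.** Every query multiplies a determinant by at least $3/2$. Each alarm adds little distrust in total, which limits the size of that determinant.

### 4.3 Synthesis: Summing over Cycles

A wrong cycle raises an alarm with probability of order at least $2^{-jd}$. Lemma 4.2 therefore allows $\widetilde O(V/g_i)$ wrong cycles per predictor in expectation, whatever its level. Each costs $\widetilde O(g_i/\varepsilon^2)$, for a total of $\widetilde O(nV/\Gamma)$. By Lemma 4.3, stalls cost $\widetilde O(\Gamma/\varepsilon)=\widetilde O(\sqrt{n\Gamma})$. These are the two terms of Theorem 3.1.

## 5 Lower Bound

**Theorem 5.1.** *Let the noise be standard Gaussian. Suppose the learner knows $L<T$ and the parameters $\mu>0$ and $\Delta\le T$ of a single drift component.*

*(a) Let $X=\{1/q,\dots,1\}^d$ with $q\ge2$, let $K=q^d$, and let $k(x,y)=K\mathbf 1\{x=y\}$. Every learner has worst-case expected regret*
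$$\Omega\big(\min\{T,\ K^{(1-\mu/d)_+/3}\Delta^{1/3}T^{2/3}\}\big).$$

*(b) For Matérn-$\nu$ rewards on $[0,1]^d$ and $p=3+(d-\mu)_+/\nu$, every learner has worst-case expected regret*
$$\Omega\big((L+1)^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+\Delta^{1/p}T^{1-1/p}\big).$$

**Intuition.** Moving a bump of width $w$ uses drift proportional to $w^{-\mu}$, and finding it takes time proportional to $w^{-d}$. Narrow bumps help the adversary exactly when $\mu<d$.

**Tightness and minimax implications.** In (a), all rewards in $[-1,1]$ are admissible and $\gamma_T=K\log(1+T)$. The exponent in Corollary 3.3(a) therefore cannot be lowered for general kernels. Part (b), applied to each component, matches Corollary 3.3(b). Adapting to the smoothness and the size of the drift thus costs only logarithmic factors.

## 6 Discussion and Future Work

Under sufficiently smooth drift, the costs of learning a function and of tracking it add, for every reward kernel.

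Several questions remain. Our proof uses the Hilbert structure of the drift norm, and it does not improve existing bounds when only supremum-norm variation is controlled. We prove optimality for Matérn kernels and in the worst case over kernels, but not for each individual kernel. Finally, the environment is oblivious, the constants grow rapidly with $d$, and we have not optimized the logarithmic factors.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Lemma 4.1

**(a)** Write $P_j\delta_x=\sum_{z\in Z_c}\lambda_z\delta_z$. Cramer's rule and maximality of the volume give $|\lambda_z|\le1$. For $j\ge1$, both $P_{j-1}\delta_x$ and $\sum_z\lambda_zP_{j-1}\delta_z$ are supported on the parent cell's basis, and they have the same moments. They are therefore equal, so
$$P_j\delta_x-P_{j-1}\delta_x=\sum_z\lambda_z(\delta_z-P_{j-1}\delta_z).$$
This also holds for $j=0$. Sum over $j\le J$ and add $\delta_x-P_J\delta_x$.

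**(b)** Only the norm bound needs proof. The contrast $v=\delta_x-P_j\delta_x$ is supported in one cell of side $2^{-j}$ and annihilates polynomials of degree $d$. By Taylor's theorem, its Fourier transform is $O(\min\{1,(2^{-j}|\omega|)^{d+1}\})$. Integrating its square against the spectral density gives
$$\|v\|^2\lesssim2^{-j(2d+2)}\int_{|\omega|\le2^j}\frac{|\omega|^{2d+2}\,d\omega}{(1+|\omega|)^{3d}}+\int_{|\omega|>2^j}\frac{d\omega}{|\omega|^{3d}}+4^{-Jd}\lesssim4^{-jd}$$
for $j\le J$. The term $4^{-Jd}$ uses integrability of the second part of the density. Also $\|\delta_x\|\lesssim1$. Now take $C_\rho$ large enough.

**(c)** Apply the construction to $A=X$, and let $F_j$ be spanned by the selected $\delta_z$ at levels up to $j$. Every $\delta_x$ is within $\rho_j$ of $F_j$ by the preceding calculation. The claim follows from $\|v\|_1\le r+1$.

**(d)** It suffices to show that the Matérn density is at most $O(\Lambda^2\Gamma^{2(1-\mu/d)_+})$ times the density of $\kappa$. This is immediate for $\mu\ge d$. For $\mu<d$, put $y=1+|\omega|$.

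- If $y\le2^J$, then $y^{-2\mu-d}\le2^{2J(d-\mu)}y^{-3d}$.
- If $y>2^J$, then $y^{-2\mu}\log^2(e+y)\lesssim\Lambda^22^{-2J\mu}$, and we compare with the second part of the density.

Since $2^{Jd}\asymp\Gamma$, the claim follows. ∎

### A.2 Proof of Lemma 4.2

The timetable is fixed, and a predictor uses only its own measurements and lists computed by earlier layers. Its lists are thus independent of the randomness in its own blocks, and we condition on all of them.

Put $u_\tau=\theta_\tau-\theta_{\tau-1}$. The blocks are disjoint and of equal length, so averaging over positions within a block gives $\sum_\tau\|u_\tau\|\le V$. The error in measuring a fixed contrast in a fixed block is sub-Gaussian with variance proxy $\varsigma^2=g^2/(16\Lambda)$. These errors are independent across blocks. Let $\xi_\ell=Y_\ell-v_\ell(\theta_{b_\ell})$.

**Step 1: Residuals are short.** Let $v$ be certified. Since $a_{b_\ell}=a_{b_\ell+1}-w_\ell v_\ell$, expanding squares and telescoping back from $v$ gives, for every $\tau$,
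$$\|a_\tau\|^2\le\rho^2+2\sum_\ell|w_\ell\langle a_{b_\ell+1},v_\ell\rangle|+\rho^2|w|^2\le(2+10\Lambda)\rho^2\le R^2/4.\tag{4}$$
The middle inequality uses $2ab\le a^2+b^2$ and the first and last terms of (1).

**Step 2: The prediction error.** At audit block $b$ we have $\hat u_\tau=0$ for $\tau>b$. Substituting $\theta_b=\theta_1+\sum_{\tau=2}^bu_\tau$ into (2) gives
$$v(\theta_b)-\hat v=a_1(\theta_1)+\sum_{\tau=2}^b\langle a_\tau,u_\tau-\hat u_\tau\rangle-w\cdot\xi-g\,w\cdot W.\tag{5}$$
By (1), $|a_1(\theta_1)|\le\|a_1\|_k\le g$.

At level $J+1$ there are no audits. All weights $w$ are then deterministic, and both corrections vanish. A union bound over blocks and contrasts gives $|w\cdot\xi|\le g$ throughout, except with probability $2T|X|e^{-8\Lambda}\le T^{-4}$. By (4) and reliability, the error is then at most $2g+RV/2\le7g$. This proves the claim for $j=J+1$, so assume $j\le J$ from now on.

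**Step 3: Control the noise.** A *transcript* lists the block, contrast and sign of each alarm. There are at most $(2T|X|)^M\le e^{\Lambda M}$ transcripts with $M$ alarms. A transcript determines all query blocks, queried contrasts and weights, and hence the final vector $W$.

Fix a transcript. For its deterministic design, Markov's inequality applied to $\exp(-gW\cdot\xi/\varsigma^2)$ shows that
$$-W\cdot\xi-\tfrac g2|W|^2\le gM\tag{6}$$
fails with probability at most $e^{-g^2M/\varsigma^2}=e^{-16\Lambda M}$. A union bound shows that, with probability at least $1-T^{-4}$, inequality (6) holds for all transcripts with $M\ge1$ and every possible audit error is at most $g$. Work on this event.

**Step 4: A potential for drift.** The Hessian of $\psi$ is at most $\psi\cdot\mathrm{Id}$. For $\|h\|\le1/2$, Taylor's theorem therefore gives
$$\psi(G+h)\le\psi(G)+\langle\nabla\psi(G),h\rangle+\|h\|^2\psi(G)\le(1+2\|h\|^2)\big(\psi(G)+\langle\nabla\psi(G),h\rangle\big).$$
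The first inequality uses $\psi\le e^{1/2}\psi(G)$ on the segment, and the second uses $\|\nabla\psi\|\le\psi$.

Let $\Phi=\sum_\tau\zeta\psi(G_\tau)/s_\tau$, which starts at most at $g$. By (3) and (4), an alarm increases $\Phi$ by at most $\sigma\sum_\tau\langle a_\tau,\hat u_\tau\rangle$. It increases $\frac g2|W|^2$ by at most $\sigma g\,w\cdot W+g/2$.

**Step 5: Sum over alarms.** At an alarm, $\sigma(v(\theta_b)-\hat v)>5g$. Multiply (5) by $\sigma$ and sum over the $M\ge1$ alarms. In terms of final values,
$$3.5\,gM\le R\sum_\tau\langle G_\tau,u_\tau\rangle-\Phi+g-W\cdot\xi-\tfrac g2|W|^2.$$
Combining this with (6) gives
$$1.5\,gM\le\sum_\tau\Big(R\|u_\tau\|\|G_\tau\|-\frac\zeta{2s_\tau}e^{\|G_\tau\|}\Big)\le\sum_\tau R\|u_\tau\|\log_+\frac{2Rs_\tau\|u_\tau\|}\zeta.$$
By (1), each alarm raises $\sum_\tau s_\tau$ by at most $2/R^2$. Moreover $M\le n$, $1/\rho_J\lesssim n$ and $1/g\le n$, and reliability gives $V\lesssim n$. The logarithm is therefore $O(\Lambda)$, with a constant independent of $C_1$. Hence $M\lesssim\Lambda RV/g$. Taking $C_1$ large gives $M\le c_0\rho_j/\rho_J$. ∎

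### A.3 Proof of Lemma 4.3

We need a version of the triangular truncation bound of Kwapień and Pełczyński (1970).

**Lemma A.1.** *Let $x_1,\dots,x_Q$ and finitely many $y_\alpha$ be vectors in a Hilbert space, with $Q\le T$. Let $E_{\ell\alpha}=\langle x_\ell,y_\alpha\rangle\mathbf 1\{\ell\ge t_\alpha\}$ for arbitrary thresholds $t_\alpha$. Then*
$$\log\det(\mathrm{Id}+EE^\top)\le\Lambda\Big(\sum_\ell\|x_\ell\|^2\sum_\alpha\|y_\alpha\|^2\Big)^{1/2}.$$

*Proof.* Since $\log(1+s^2)\le s$ for $s\ge0$, it suffices to bound the trace norm of $E$. Each suffix of $\{1,\dots,Q\}$ is a disjoint union of dyadic intervals aligned at $Q$, with at most one of each length. This splits $E$ into at most $\Lambda$ matrices, one per length.

Each of these consists of full rectangles with disjoint row sets and disjoint column sets. A rectangle has trace norm at most $(\sum\|x_\ell\|^2\sum\|y_\alpha\|^2)^{1/2}$, with sums over its own rows and columns. Cauchy–Schwarz over the rectangles completes the proof. ∎

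**Step 1: Each query enlarges a determinant.** Suppose there are $Q$ queries, and let $s_\tau$ denote the final weights. Associate with query $\ell$ the vector
$$\Xi_\ell=g^{-1}\sum_x(v_\ell)_x\phi(x)\ \oplus\ \big(\sqrt{s_\tau}\,v_\ell\mathbf 1\{\tau\le b_\ell\}\big)_{\tau\ge2}\ \oplus\ \Big(\frac{\langle v_\ell,v_{\ell'}\rangle}{10\Lambda\rho^2}\mathbf 1\{\ell'<\ell\}\Big)_{\ell'}.$$
Then
$$|w|^2+\Big\|\Xi_\ell-\sum_{\ell'<\ell}w_{\ell'}\Xi_{\ell'}\Big\|^2$$
is the cost (1) of $v_\ell$, computed with the final weights and without the terms $\tau>b_\ell$. Weights only increase. At the time of the query, the omitted terms totalled at most $ns_0\rho^2\le1/2$. Since $v_\ell$ was uncertified, the displayed quantity is at least $1/2$ for every $w$.

Gram–Schmidt, applied to the vectors $e_\ell\oplus\Xi_\ell$, now gives
$$Q\log(3/2)\le\log\det(\mathrm{Id}+\mathrm{Gram}(\Xi)).$$
The function $\log\det(\mathrm{Id}+\cdot)$ is subadditive on positive semidefinite matrices, so we bound the three parts of $\Xi$ separately.

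**Step 2: The first and third parts.** By Jensen's inequality and $\|v_\ell\|_1\le r+1$, the first part contributes at most $\gamma_{(r+1)^2Q/g^2}$. Since $g\ge\varepsilon$, this is at most $\gamma_{nQ/(100\Gamma)}\le\Gamma+Q/100$. By Lemma A.1, the third part contributes at most $Q/10$.

**Step 3: The second part.** At level $J+1$, replace $j$ by $J$ in this step and take $M=0$. Lemma 4.2 gives
$$S:=\sum_\tau s_\tau\le ns_0+\frac{2M}{R^2}\le\frac{2c_0}{\rho_j\rho_J}.$$
Decompose the space into $F_j$, the bands $F_{j'}\ominus F_{j'-1}$ for $j<j'\le J$, and $F_J^\perp$. By Lemma 4.1(c), the last piece contributes at most its trace,
$$QS(r+1)^2\rho_J^2\le Q/10.$$
The piece indexed by $j'\in\{j,\dots,J\}$ has dimension $O(1/\rho_{j'})$, and each $v_\ell$ projects onto it with norm $O(\rho_{j'})$. Apply Lemma A.1 with columns $\sqrt{s_\tau}e$, where $e$ ranges over an orthonormal basis of the piece. It contributes $O(\Lambda\sqrt{QS\rho_{j'}})$. These terms decrease geometrically, so their sum is $O(\Lambda\sqrt{Q\Gamma})$.

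Altogether,
$$Q\log(3/2)\le\Gamma+0.21\,Q+O(\Lambda\sqrt{Q\Gamma}).$$
Since $\log(3/2)>0.4$, we get $Q\lesssim\Lambda^2\Gamma$. ∎

### A.4 Proof of Theorem 3.1

The case $I<0$ is trivial. Otherwise a cycle has length $N\lesssim\Lambda^2/\varepsilon^2$, and stage $i$ has length $O(N\varepsilon/g_i)$.

**Step 1: Gaps in the active sets.** Fix a cycle, let $V'$ be the variation inside it, and let $t$ be one of its rounds. Suppose $A_h$ is defined and no predictor in a layer $i<h$ is wrong. Lemma 4.1(a,b) gives
$$|\hat f_i-f_t|\le\beta(g_i+V')\quad\text{on }A_i,\qquad i<h.$$
If $V'\le g_i$, the maximizer of $f_t$ on $A_i$ survives. Otherwise the maximizer of $\hat f_i$, which always survives, loses at most $4\beta V'$. In addition, every point of $A_{i+1}$ is within $6\beta g_i+2\beta V'$ of $\max_{A_i}f_t$. Thus
$$f_t^*-f_t(x)\lesssim\Lambda(g_h+\Lambda V')\qquad\text{for all }x\in A_h.\tag{7}$$
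This is trivially true for $h=0$.

**Step 2: Sum over rounds.** The sets are nested. At each round we apply (7) with $h$ equal to the smallest of the following four indices, and we bound the sum of $g_h$ in each case.

- *The current stage.* The sum is $O(\Lambda\varepsilon N)$ per cycle, hence $O(\Lambda\varepsilon(n+N))$ overall.
- *The first unreliable layer.* Here $g_h\lesssim\Lambda^{3/2}V/\Gamma$, so the sum is $O(\Lambda^{3/2}nV/\Gamma)$.
- *A reliable layer at which the cycle has stalled.* A predictor that is not ready has used all its $g_h/\varepsilon$ query blocks. By Lemma 4.3, each predictor accounts for $O(\Lambda^2\Gamma\varepsilon N)$.
- *A reliable layer with a wrong predictor.* For $j\le J$, wrongness is determined before the audit. The audit then raises an alarm with probability at least $1/(2r2^{jd})$. By Lemma 4.2, each predictor accounts for $O(g_hN\cdot2^{jd}\Lambda^{3/2}\rho_jV/g_h)=O(\Lambda^{3/2}NV)$ in expectation.

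Since $2^{jd}\lesssim n$, the failure event of Lemma 4.2 adds $O(1)$ per predictor. There are $O(\Lambda^2)$ predictors, and the terms $V'$ sum to at most $NV$ over all rounds. Substituting $\varepsilon\asymp\sqrt{\Gamma/n}$ proves the theorem. ∎

## Appendix B: Proofs for Section 5

We combine the bumps of Scarlett et al. (2017) with the independent periods of Besbes et al. (2014).

**Step 1: The construction.** Fix a smooth function $\chi$, supported in the open ball of radius $1/2$, with $0\le\chi\le\chi(0)=1$. Take $K'\ge2$ points $z$ of the domain at pairwise distance at least $w$, where $w\le1$. For $\epsilon\le1/2$, the bumps $\epsilon\chi((\cdot-z)/w)$ have disjoint supports. By Fourier scaling, each has Matérn-$a$ norm $O(\epsilon w^{-a})$ for every $a>0$.

Divide time into periods of length $b=\lfloor K'/(4\epsilon^2)\rfloor$. In each period, use an independent, uniformly chosen bump as the reward function. There are fewer than $T/b$ changes, and the $\mu$-variation is $O(T\epsilon^3w^{-\mu}/K')$.

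**Step 2: Regret.** Condition on the history before a period of length $b'\le b$, and let $N_z$ count the plays in the support of bump $z$. The divergence from the law under the zero function to the law under bump $z$ is at most $\epsilon^2\mathbb E_0N_z/2$. Pinsker's and Jensen's inequalities give
$$\frac1{K'}\sum_z\frac{\mathbb E_zN_z}{b'}\le\frac1{K'}+\sqrt{\frac{\epsilon^2b}{4K'}}\le\frac34.$$
The expected regret is therefore at least $\epsilon T/4$.

**Step 3: Parameters.** Below, $c$ is a small constant and $C$ a large one.

- If $\mu\ge d$, take $K'=2$, $w=1/2$ and $\epsilon=c(\Delta/T)^{1/3}$ in both parts.
- If $\mu<d$ in (a), take $K'=K$, $w=1/q$ and $\epsilon=c\min\{1,(K^{1-\mu/d}\Delta/T)^{1/3}\}$.
- If $\mu<d$ in (b), take $w=(C\epsilon)^{1/\nu}$ and $K'\asymp w^{-d}$, so that the bumps lie in the reward class. Their variation is $O(T\epsilon^p)$, so $\epsilon=c(\Delta/T)^{1/p}$ is admissible.
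- For the switching term in (b), use the same $w$ and $K'$ with $\epsilon=c((L+1)/T)^{\nu/(2\nu+d)}$. Then $T/b\le L+1$, so all changes can be counted as switches.

The larger of the two bounds in (b) is at least half their sum. ∎

## Appendix C: Extension to Unknown Drift

By Theorem 3.1 and Lemma 4.1(d), MEA run on $n$ fixed rounds of a switch-free interval $Z$ has expected regret at most $B(n)+D_n(Z)$, where
$$B(n)=C\Lambda^7\sqrt{n\Gamma_n},\qquad D_n(Z)=C'\Lambda^8\,n\sum_m\Delta_m(Z)\,\Gamma_n^{-\min\{1,\mu_m/d\}}.$$
Here $\Delta_m(Z)$ is the variation of component $m$ inside $Z$. The large constant $C$ depends only on $d$, so the learner knows $B$.

Put $\eta(n)=B(n)/n$ and $D_n=D_n([1,T])$. The functions $B(n)$, $D_n(Z)$ and $n\eta(n)^2$ are nondecreasing in $n$, and $\eta$ is nonincreasing. For the analysis, extend the environment by $f_t=f_T$ for $t>T$.

### C.1 The AMEA Algorithm

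Group the rounds into *frames* of length $\Lambda$. In each frame, an independent uniform cyclic shift assigns the rounds to lanes $0,\dots,\Lambda-1$. An *instance* on an interval $U$ of $2^h$ frames is a fresh copy of MEA with horizon $2^h$, playing in lane $h$. Write $B_U=B(|U|)$ and $\eta_U=\eta(|U|)$.

1. **Roots.** One root instance is always running. Its length $n$ starts as the largest power of two not exceeding $T$. When the root finishes or is killed, all instances stop and a new root starts. After $\lceil16T/n\rceil$ roots of length $n$, halve $n$.
2. **Launches.** Subdivide the root's interval dyadically. At the start of each proper dyadic subinterval $U$ of a running instance $P$, toss an independent coin with success probability $q_{PU}=\eta_P/(\Lambda\eta_U)$. On success, $U$ *tests* $P$. One instance is started on $U$ if it tests any instance.
3. **Strikes.** Suppose a tester $U$ runs through its last frame, and its total observed reward exceeds that of $P$ on $U$ by more than $2B_U$. Then $P$ receives a strike of weight $B_U/q_{PU}$. An instance $P$ is killed when its total strike weight exceeds $16\Lambda B_P$.
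4. **Empty lanes.** An empty lane repeats the root's action for that frame and discards the observation.

### C.2 Regret of One Instance

Let $\mathrm{reg}_P(U)$ be the regret of $P$ in its own lane during $U$. The reward difference in rule 3 equals
$$\mathrm{reg}_P(U)-\mathrm{reg}_U(U)+\mathrm{err},$$
where $\mathrm{err}$ sums, over the frames of $U$, the difference of $f_t^*+z_t$ between the two lanes. These summands are independent and sub-Gaussian, and the random shifts center them. So with probability at least $1-1/T$, $|\mathrm{err}|\le B_U$ for all intervals and pairs of lanes. We analyze the process in which $\mathrm{err}$ is clipped to this range. This changes the expected regret by at most 2.

Condition on the shifts and on the start of a root, and presample all noise and coins. Give each dyadic interval the *virtual run* it would have if it were started and never stopped. This run depends only on its own coins and on the noise in its lane. Define virtual strikes and kills recursively, from short intervals to long ones. An actual instance follows its virtual run until its virtual kill or the end of the root.

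Call $U$ *calm* if it is switch-free and $D_{|U|}(U)\le B_U$. The virtual run on a calm interval has expected regret at most $2B_U$.

**Lemma C.1.** *A calm instance is virtually killed with probability at most $1/8$.*

*Proof.* A strike by $U$ against $P$ requires a successful coin and $\mathrm{reg}_P(U)>B_U$. The coin is independent of the virtual run of $P$. The expected weight of this strike is therefore at most $\mathbb E\,\mathrm{reg}_P(U)$. Summing over $U$ gives at most $2\Lambda B_P$, and Markov's inequality applies. ∎

**Lemma C.2.** *Fix a power of two $n^*$. If an instance $P$ actually runs on a prefix $Z$ containing $L(Z)$ switches, then*
$$\mathrm{reg}_P(Z)\lesssim|Z|\eta(n^*)+\Lambda L(Z)B(n^*)+\Lambda D_{n^*}(Z)+H_P,$$
*where $H_P$ has expectation $O(\Lambda^2B_P)$ given that $P$ starts.*

*Proof.* Assume $|P|\ge2$, since a single round costs at most 2. Call a proper dyadic subinterval $U$ *heavy* if it is calm and $\mathrm{reg}_P(U)>20B_U$.

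**Step 1: A pathwise bound.** Partition $Z$ into maximal dyadic intervals that are switch-free and have length at most $\min\{n^*,|P|/2\}$, together with single frames that contain a switch. Only $O(\Lambda(L(Z)+1))$ pieces are shorter than this maximum length. The sum of $B$ over all pieces is therefore
$$O\big(|Z|\eta(n^*)+\Lambda B_P+\Lambda L(Z)B(n^*)\big).$$
Keep bisecting any piece $U$ with $\mathrm{reg}_P(U)>20B_U$. Single frames are never bisected. Each bisection adds at most $40B_U$ to the resulting regret bound.

A bisected interval is either heavy or satisfies $B_U<D_{n^*}(U)$. Intervals of the second kind have total $B_U$ at most $\Lambda D_{n^*}(Z)$. The claimed inequality thus holds with
$$H_P=\Lambda B_P+\sum_{U\subseteq Z\text{ heavy}}B_U.$$

**Step 2: Heavy intervals produce strikes.** Condition on the virtual run of $P$, which fixes the heavy intervals. Let $U$ be heavy. By Markov's inequality and Lemma C.1, with probability at least $3/4$ its virtual run has regret at most $16B_U$ and is not killed. Its reward then exceeds that of $P$ by more than $3B_U$.

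This event is independent of the history before $U$, of the run of $P$, and of the coin for $(P,U)$. So $U$ produces expected virtual strike weight at least $3B_U/4$.

Fix a length, and consider the intervals of that length that begin while $P$ is running. All but the last have total strike weight at most $16\Lambda B_P$. The last has weight at most $\Lambda|U|\eta_U^2/\eta_P\le\Lambda B_P$. Hence the expected sum of $B_U$ over the heavy ones is $O(\Lambda B_P)$. Sum over the at most $\Lambda$ lengths. ∎

### C.3 Proof of Theorem 3.2

**Step 1: The right scale.** For powers of two $n\le T$, let $\Psi(n)=T\eta(n)+LB(n)+D_n$. Let $n^*$ be the largest such $n$ with
$$LB(n)+D_n\le T\eta(n).$$
If there is none, then $\min\Psi\ge T\eta(1)\ge T$ and the theorem is trivial. Otherwise, monotonicity and the failure of this condition at $2n^*$ (when $2n^*\le T$) give
$$\Psi(n^*)\le2T\eta(n^*)\lesssim\min_n\Psi(n).$$

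**Step 2: Count the roots.** Fix $n\le n^*$. Call a root of length $n$ *productive* if it completes, reaches the horizon, or runs through a prefix $Z$ that contains a switch or has $D_n(Z)>B(n)$. The number of productive roots is at most
$$T/n+1+L+D_n/B(n)\le3T/n.$$
Given its start, a root is productive with probability at least $7/8$. To see this, freeze the environment just before the first frame that would create such a prefix, and apply Lemma C.1.

The expected number of roots of length $n$ is thus below $4T/n$. Once this length is reached, it is halved with probability at most $1/4$. Since $\eta(n/2)\le\sqrt2\,\eta(n)$,
$$\mathbb E\sum_{\text{roots }P}B_P\lesssim\sum_{n\ge n^*}T\eta(n)+\sum_{a\ge1}4^{-a}2^{a/2}\,T\eta(n^*)\lesssim\Lambda T\eta(n^*).$$

**Step 3: Count all instances.** Within a root of length $n$, interval $U$ is started with probability at most $\eta(n)/\eta_U$. This follows by induction from $q_{PU}=\eta_P/(\Lambda\eta_U)$, because $U$ has at most $\Lambda$ ancestors. The expected sum of $B_U$ over the instances within this root is therefore at most $\Lambda B(n)$.

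At most $\Lambda$ instances run in any frame. Summing Lemma C.2 bounds their total expected regret by
$$O\big(\Lambda^2\Psi(n^*)+\Lambda^4T\eta(n^*)\big).$$

**Step 4: Empty lanes.** Remove the conditioning on the shifts. The root's action in a frame is independent of that frame's shift. Repeating it in the empty lanes therefore costs at most $\Lambda$ times the root's expected regret. The total is $O(\Lambda^5\min_n\Psi(n))$. Rounding $n$ down to a power of two changes $\Psi$ by at most a constant factor, which proves the theorem. ∎

### C.4 Proof of Corollary 3.3

**(a)** Use $\Gamma_n\equiv\Gamma$ and write $n\asymp\Gamma/\epsilon^2$. The expression in Theorem 3.2 is of order
$$\epsilon T+\frac{L\Gamma}\epsilon+\frac1{\epsilon^2}\sum_m\Delta_m\Gamma^{(1-\mu_m/d)_+}.$$
Take $\epsilon$ to be the maximum of $\sqrt{(L+1)\Gamma/T}$ and the numbers $(\Delta_m\Gamma^{(1-\mu_m/d)_+}/T)^{1/3}$. If $\epsilon>1$, the claim is trivial.

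**(b)** The Matérn unit ball is uniformly Hölder continuous. Restricting to a grid of size $T^{O(1)}$ therefore costs $O(1)$ regret, and it does not increase any RKHS norm.

Repeat the calculation of Lemma 4.1(b,c) for $k$, using polynomials of degree $\lfloor\nu\rfloor$. Every $\phi(x)$ is then within $O(2^{-j\nu})$ of a subspace of dimension $O(2^{jd})$. Hence
$$\gamma_n\lesssim2^{jd}\Lambda+n4^{-j\nu},$$
and we may take $\Gamma_n\asymp\Lambda n^{d/(2\nu+d)}$. With $\epsilon=n^{-\nu/(2\nu+d)}$, Theorem 3.2 gives
$$\widetilde O\Big(\epsilon T+L\epsilon^{-1-d/\nu}+\sum_m\Delta_m\epsilon^{1-p_m}\Big).$$
Take $\epsilon$ of the order of the maximum of $((L+1)/T)^{\nu/(2\nu+d)}$ and the numbers $(\Delta_m/T)^{1/p_m}$. Again the claim is trivial if this maximum exceeds 1. ∎
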